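# When Are Overlapping Neural Interactions Identifiable? Shared Modulators, Collapsed Support, and a Pairwise Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the interactions of a gated autoregression be recovered when its edges share variables and its inputs lie on a low-dimensional set? The identifiability theorem of Kuskova, Zaytsev, and Coppedge for G-NAVAR requires edges with disjoint variable sets, each with full-dimensional product support. We show that neither requirement is needed. Modulators may be shared and sources may modulate one another. The only overlap that must be excluded is a pair of sources that are each other's sole modulator. For generic smooth bases and gates, the support need only satisfy a condition on pairs of lag blocks. Every equivalent representation with no more gated edges, generic or not, then has the same gated edge products and contains the same modulators. The only remaining ambiguity is concurvity, as in additive models. With $n$ series and $K$ lags, full identifiability is possible on a support of dimension $K+1$ inside $\mathbb R^{nK}$. It also holds for almost every sufficiently wide tanh model with Gaussian inputs driven by just two factors.

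## I. Introduction

Gated neural additive vector autoregression (G-NAVAR) [1] extends NAVAR [2] by multiplying each source's contribution by gates that depend on other variables. A fitted gate can be read as effect modification only if the data determine it. The main theorem of [1] guarantees this under two conditions: the edge spaces form a direct sum, and the variables of each edge have full-dimensional product support.

Both conditions are restrictive. The direct sum fails once a variable is a candidate for two edges, as it is when every source receives a gate from every other series. A separate result in [1] allows shared modulators, but it recovers only modulator sets and source-anchored components, and it leaves open the case of sources that modulate other edges. Full-dimensional support fails when many series are driven by a few factors, and [1] argues that such support is necessary.

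This paper removes both conditions. It makes four contributions.

- We identify edge products, modulator sets, bases, and gates under any overlap pattern that has no *mutual pair*. We also show that this exception is necessary.
- We extend the theorem to low-dimensional supports. For generic factors, an identity that holds only on the observed support lifts to a polynomial identity in independent variables.
- We describe the ambiguity that remains. It consists of additive relations among the inputs, and it never changes a gated edge product.
- We obtain full identifiability in support dimension $K+1$, and for Gaussian inputs of covariance rank $2K$, whatever the number of series.

## II. The G-NAVAR Model

Fix a target and drop its index. Let $x_1,\dots,x_n\in\mathbb R^K$, $n\ge2$, be the lag blocks. A *representation* of the conditional mean $h$ is

$$h=\beta+\sum_{j=1}^nF_j,\qquad F_j=f_j(x_j)\prod_{k\in M_j}g_{jk}(x_k),$$

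where $j\notin M_j$ and every gate $g_{jk}$ is strictly positive. Write $S_j=\{j\}\cup M_j$. Edge $j$ is *active* if $f_j\not\equiv0$, and inactive edges have $M_j=\varnothing$. The set of *gated* edges is $\Gamma=\{j:M_j\neq\varnothing\}$.

The *factors* of an active edge are $\phi_{jj}=f_j$ and $\phi_{jk}=g_{jk}$, $k\in M_j$. We write $\phi_k$ for the list of all factors with argument $x_k$. It has at most $n$ entries.

To describe the input law, we write $x=x(z)$, where the state $z$ has full support on a connected manifold $\mathcal Z$. Factors are continuous functions on $U_k=x_k(\mathcal Z)$. A *fibre* of $x_k$ is a set $\{z:x_k(z)=u\}$ with $u\in U_k$.

**Definition 1 (Equivalence).** Two representations are *equivalent* if they give the same $h$ almost surely. By continuity, they then give the same $h$ on all of $\mathcal Z$.

We compare a reference representation $R$ with a competitor $R'$, whose objects carry primes.

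## III. Normalization and the Residual Gauge

We use the normalization of the main theorem of [1], which places each edge product in a space of centered functions.

**Definition 2 (Normalized, minimal).** A representation is *normalized* if $\mathbb E[g_{jk}]=1$ for every gate and $\mathbb E[F_j]=0$ for every edge, so that $\beta=\mathbb E[h]$. It is *minimal* if no listed gate is constant.

Off product supports there is a further symmetry.

**Definition 3 (Additive relation).** An *additive relation* is a family of functions $\rho_k:U_k\to\mathbb R$, with the same regularity as the factors, such that $\sum_k\rho_k(x_k)=0$ on $\mathcal Z$. It is *trivial* if every $\rho_k$ is constant.

Such relations are called exact concurvity in statistics [3] and abelian relations in web geometry [4]. Multiplying the factors of an edge by $e^{\rho_k}$ leaves its product unchanged. Adding a relation to the ungated edges leaves their sum unchanged. On a product support, every additive relation is trivial.

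## IV. Why Edge Recovery Can Fail

We first record the obstructions that any theorem must exclude.

**Definition 4 (Mutual pair).** Sources $j,k$ form a *mutual pair* if $M_j=\{k\}$ and $M_k=\{j\}$.

**Proposition 5 (Two edges on two blocks).** Let $j\ne k$ be active edges of a normalized representation with $S_j\cup S_k=\{j,k\}$ and with bounded bases and log-gates. Write $F_j=fg$ and $F_k=\tilde f\tilde g$, reading an absent gate as $1$. If $fg$, $f\tilde f$, $\tilde gg$, $\tilde g\tilde f$ are linearly independent, then a continuum of equivalent normalized representations, differing only in these two edges, have distinct products $F_j$.

*Proof.* For small $t$, put $s=-t\,\mathbb E[f\tilde f]/\mathbb E[g\tilde g]$ and

$$F_j'=\frac{(f+s\tilde g)(g+t\tilde f)}{1+st},\qquad F_k'=\frac{(\tilde f-sg)(\tilde g-tf)}{1+st}.$$

Expanding gives $F_j'+F_k'=F_j+F_k$ and $\mathbb E[F_j']=0$. The second factor of each product is positive and can be rescaled to mean one. The coefficient of $f\tilde f$ in $F_j'$ is $t/(1+st)$, which is injective near $t=0$. ∎

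The linear independence holds under either support assumption below (for Assumption 8, see Lemma 10). So mutual pairs must be excluded. The case $M_j=\{k\}$, $M_k=\varnothing$ shows that allowing the competitor even one extra gated edge can destroy uniqueness.

**Proposition 6 (Two blocks that share a function).** In a normalized representation, suppose $M_j=\{k\}$ and $k\notin\Gamma$. If $c(x_j)=\tilde c(x_k)$ on $\mathcal Z$ for bounded nonconstant smooth $c,\tilde c$, then $F_j$ is not identified.

*Proof.* Subtract a common constant so that $\mathbb E[c\,g_{jk}]=0$. Replace $f_j$ by $f_j+c$ and $f_k$ by $f_k-\tilde c\,g_{jk}$. This preserves $h$ and the normalization, and it adds no gated edge. ∎

Finally, special factors can defeat recovery even when no two blocks share a function. If $K=1$ and $x_3=x_1+x_2$, then $f(x_1)e^{x_2}=\{f(x_1)e^{-x_1}\}e^{x_3}$, which changes the modulator. A theorem for collapsed supports therefore needs a genericity condition.

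## V. Identifiability Theory

### A. Support and regularity

We work under either of two assumptions. In each, the regularity requirement applies to both representations, but the nondegeneracy requirement applies only to $R$.

**Assumption 7 (Product support).** The support is $\mathcal Z=\prod_kU_k$, with each $U_k$ open and connected. Factors are continuous. For every $k$, the constant $1$ and the entries of $\phi_k$ are linearly independent.

For the second assumption, let $\mathcal Z$ be smooth of dimension $d$, fix a countable atlas, and set

$$N=2n^3,\qquad \delta=d+n,\qquad m=2KN(N+1)+\delta+1.$$

For a point $z$ in a chart, let $\Bbbk\subset\mathbb R$ be the field generated by the values at $z$ of $x$ and all its partial derivatives.

**Assumption 8 (Pairwise separated support).** Factors are $C^\infty$, and each $x_k:\mathcal Z\to\mathbb R^K$ is a $C^\infty$ submersion. In addition:

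1. *Pairwise separation.* For $j\neq k$, the vector fields tangent to the fibres of $x_j$ or to those of $x_k$, together with their iterated Lie brackets, span the tangent space at every point.
2. *Genericity.* For every $k$ and every point $z$ of every chart, the numbers
$$\partial^\alpha\phi(x_k(z)),\qquad \phi\in\phi_k,\quad|\alpha|\le m,\tag{1}$$
are algebraically independent over $\Bbbk$ after at most $\delta$ of them are deleted.

Pairwise separation is an infinitesimal way of excluding the situation in Proposition 6. It holds without brackets whenever every pair $(x_j,x_k)$ is a submersion to $\mathbb R^{2K}$. Nothing is required of three or more blocks jointly.

Genericity holds almost everywhere in standard model classes. We normalize a parametrized model by dividing each gate by its mean and subtracting from each base the constant that centers its edge.

**Proposition 9 (Almost every model is generic).** Fix the input law, the active edges, and their modulator sets. Give each base and each log-gate its own parameters, as either

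- a polynomial of a fixed degree at least $m$, or
- a one-hidden-layer tanh network of width at least $(K+1)\binom{m+K}{K}$.

For Lebesgue-almost every parameter $\vartheta$ for which the normalizing expectations exist, the normalized representation is generic.

*Proof.* Call $\vartheta$ *regular* if, for every $k$ and $u\in U_k$, the list of derivatives of order at most $m$ at $u$ of the unnormalized factors on block $k$ has surjective differential in $\vartheta$. Gates may be replaced by log-gates here, since exponentiation is a local diffeomorphism on such lists. For polynomials, every $\vartheta$ is regular.

For networks, fix $u$. The derivative vectors $\big(w^\alpha\tanh^{(|\alpha|)}(w\cdot u+b)\big)_{|\alpha|\le m}$ of single units span the whole space. To see this, vary $w$ while holding $w\cdot u+b$ at a value where none of these derivatives of tanh vanishes. Hence the determinant formed from $\binom{m+K}{K}$ units is a nonzero analytic function of their weights and biases. At any zero, some derivative of it in these parameters vanishes and has nonzero gradient in them.

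Take $K+1$ disjoint groups of units. The pairs $(u,\vartheta)$ at which all $K+1$ determinants vanish lie in countably many submanifolds of codimension $K+1$. As $u$ has dimension $K$, their projection to $\vartheta$ is null. Outside this null set, varying the output weights shows that $\vartheta$ is regular.

Now suppose $\vartheta$ is regular and, at some $z$, more than $d$ entries of the unnormalized list (1) lie outside a transcendence basis over $\Bbbk$ chosen from the list. Take the minimal polynomials of $d+1$ such entries over the field generated by $\Bbbk$ and the basis, and clear denominators. This gives $d+1$ polynomial equations, with integer coefficients, in the list and finitely many derivatives of $x$. Their Jacobian in the chosen entries is diagonal and invertible. By regularity, their gradients in $\vartheta$ are independent.

So $(z,\vartheta)$ lies in one of countably many submanifolds of codimension $d+1$, and these project to a null set of parameters. Normalization involves at most $n$ real constants per block, so it lowers the transcendence degree by at most $n$ more. ∎

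### B. Separating the blocks on a collapsed support

The next three lemmas show that generic factors behave as if the blocks could be varied independently.

Under Assumption 8, fix a point $z$ and center the coordinates there. After a rational linear change of coordinates, $(x_k,z_{K+1},\dots,z_d)$ is a coordinate system for every $k$. Identify functions with their Taylor series, and let

$$L=\operatorname{Frac}\mathbb R[[z_1,\dots,z_d]],\qquad B=\operatorname{Frac}\Bbbk[[z_1,\dots,z_d]].$$

The coordinate derivations of the $k$th system are $B$-linear combinations of the $\partial_i=\partial/\partial z_i$. Call the last $d-K$ of them the *fibre derivations* of block $k$, and let $C_k\subset L$ be their common kernel. This is a field, it is stable under $\partial_{x_k}$, and it contains the Taylor series of every smooth function of $x_k$.

For $j\ne k$, an element of $C_j\cap C_k$ is killed by all the brackets in Assumption 8, hence by every $\partial_i$. Thus

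$$C_j\cap C_k=\mathbb R.\tag{2}$$

Power series whose constant terms are algebraically independent over $\Bbbk$ are algebraically independent over $B$. Indeed, take a relation with coefficients in $\Bbbk[[z]]$, and consider a monomial in $z$ of least degree occurring in those coefficients. Its coefficient in the relation is a nontrivial relation among the constant terms. Genericity therefore passes from the numbers (1) to the series $\partial^\alpha_{x_k}\phi$.

We use two standard facts.

- In the space $\Omega=\Omega_{L/B}$ of Kähler differentials, elements $\mathrm dv_i$ are $L$-linearly independent exactly when the $v_i$ are algebraically independent over $B$. The rule $\partial_i(c\,\mathrm dv)=(\partial_ic)\,\mathrm dv+c\,\mathrm d(\partial_iv)$ makes $\Omega$ a module over the ring of differential operators $\mathcal R=L[\partial_1,\dots,\partial_d]$ [5].
- The subring $\mathcal S=L[\partial_1,\dots,\partial_K]$ is a Noetherian domain, so it has a division ring of fractions, with common left denominators [6]. The *rank* of a subset of a free $\mathcal S$-module is the dimension of its span over this division ring.

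**Lemma 10 (Independence from the other blocks).** Suppose Assumption 8 holds. Let $Y\subset\bigcup_{l\ne k}C_l$ have at most $N$ elements. Let $E$ be the field generated over $B$ by their partial derivatives of order at most $N$. Then $1$ and the entries of $\phi_k$ are linearly independent over $E$.

In particular, any collection of at most $n^3$ distinct products of factors of $R$, each using at most one factor per block, has $\mathbb R$-linearly independent Taylor series at $z$.

*Proof.* *Step 1: linearization.* Let $\mathcal F_l$ be the polynomial space $L[\xi_1,\dots,\xi_K]$. Let $\partial_i$ act on it by differentiation of coefficients plus multiplication by $(\partial_ix_l)\cdot\xi$. These actions commute, so $\mathcal F_l$ is an $\mathcal R$-module.

The matrix $(\partial_ix_l)_{i\le K}$ is invertible. Hence $\sigma\mapsto\sigma\cdot1$ is an isomorphism of $\mathcal S$-modules $\mathcal S\to\mathcal F_l$ that takes order to degree. For $v\in C_l$, the chain rule shows that $\xi^\alpha\mapsto\mathrm d(\partial_{x_l}^\alpha v)$ defines an $\mathcal R$-linear map $\mathcal F_l\to\Omega$.

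Let $\mathcal F$ be the direct sum of one such module for each $v\in Y$. Let $\mathcal G$ be the direct sum of one copy of $\mathcal F_k$ for each $\phi\in\phi_k$. By genericity, the elements of degree at most $m$ in the kernel of $\mathcal G\to\Omega$ form an $L$-space of dimension at most $\delta$. We will contradict this bound.

Suppose $c_0+\sum_\phi c_\phi\phi=0$ is a nontrivial relation over $E$. Then $\theta=(c_\phi)_\phi\in\mathcal G$ is nonzero and has degree zero. Its image in $\Omega$ is

$$\sum_\phi c_\phi\,\mathrm d\phi=-\mathrm dc_0-\sum_\phi\phi\,\mathrm dc_\phi .$$

Since all the $c$'s lie in $E$, this is also the image of some $\omega\in\mathcal F$ of degree at most $N$.

*Step 2: elimination.* By (2), each block $l\ne k$ has a fibre derivation $D_l$ with $D_lx_k\ne0$. On $\mathcal F_l$, it does not raise degree. The iterates of any element of a finite sum of copies of $\mathcal F_l$ are therefore $L$-dependent, so the element is killed by a monic polynomial in $D_l$. On $\mathcal G$, the operator $D_l$ raises degree by exactly one, so such a polynomial acts injectively there.

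Treating the blocks $l\ne k$ in turn gives $\Pi\in\mathcal R$ with $\Pi\omega=0$ and $\Pi\theta\ne0$. Let $\mu\le N$ be the rank of $\mathcal R\omega$. The projection $\mathcal R(\omega,\theta)\to\mathcal R\omega$ is onto and has nonzero kernel, so $\mathcal R(\omega,\theta)$ has rank at least $\mu+1$.

*Step 3: this rank is reached at low order.* Let $\mathcal R_i$ denote the operators of order at most $i$. Let $V_i$ be the span of $\mathcal R_i(\omega,\theta)$ over the division ring.

Suppose $V_i=V_{i+1}$. Each $e\in\mathcal R_{i+1}(\omega,\theta)$ then satisfies $\sigma e=\sum_t\sigma_te_t$ with $\sigma,\sigma_t\in\mathcal S$, $\sigma\neq0$, and $e_t\in\mathcal R_i(\omega,\theta)$. Apply $\partial_\nu$ and use $[\partial_\nu,\mathcal S]\subset\mathcal S$. This gives $\partial_\nu e\in V_{i+1}$, so $V_{i+2}=V_{i+1}$.

The chain thus increases strictly until it stabilizes. Since $\dim V_0=1$, the set $\mathcal R_\mu(\omega,\theta)$ contains $\mu+1$ elements that are independent over $\mathcal S$.

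*Step 4: counting.* Multiplying these elements by operators in $\mathcal S$ of order at most $m-N$ gives

$$\dim_L\mathcal R_m(\omega,\theta)\ge(\mu+1)\binom{m-N+K}{K}.$$

On the other hand, projection to some $\mu$ summands of $\mathcal F$ is injective on $\mathcal R\omega$. So

$$\dim_L\mathcal R_m\omega\le\mu\binom{m+N+K}{K}.$$

The ratio of the two binomial coefficients is $\prod_{i=1}^K\big(1-\frac{2N}{m+N+i}\big)\ge1-2KN/m$. The two dimensions therefore differ by at least

$$\binom{m+N+K}{K}\Big(1-\frac{2KN(N+1)}{m}\Big)\ge m-2KN(N+1)=\delta+1.$$

Hence $\{\Pi\theta:\Pi\in\mathcal R_m,\ \Pi\omega=0\}$ has dimension greater than $\delta$. Its elements have degree at most $m$ and map to zero in $\Omega$. This contradicts Step 1.

For the last assertion, take a real linear relation among the products and group its terms by their factor in block $k$. Put its real coefficients and the factors of the other blocks into $Y$, which then has at most $n^3+n^2\le N$ elements. By the first assertion, each group vanishes. Repeating this for every block shows that all coefficients are zero. ∎

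**Lemma 11 (Lifting).** Suppose Assumption 7 or 8 holds, and let $R,R'$ be normalized and equivalent. There are disjoint groups of indeterminates $y_1,\dots,y_n$, with a separate $y_{jk}$ in $y_k$ for each factor $\phi_{jk}$, and affine forms $\ell_{bk}(y_k)$, such that

$$\sum_{j\text{ active in }R}\ \prod_{k\in S_j}y_{jk}=\sum_{b\text{ active in }R'}\ \prod_{k\in S_b'}\ell_{bk}(y_k).\tag{3}$$

A substitution with $y_{jk}\mapsto\phi_{jk}$ sends $\ell_{bk}$ to $\phi'_{bk}$. Under Assumption 7, the forms have real coefficients. Under Assumption 8, the statement holds for Taylor series at any given point, and $\ell_{bk}$ has coefficients in $C_k$.

*Proof.* Under Assumption 7, extend $1,\phi_k$ to a basis of the span of $1,\phi_k,\phi_k'$. Assign an indeterminate to each basis element other than $1$, and expand $\phi'_{bk}$ in the basis. Products of basis elements from the different blocks are linearly independent on a product set. So $\sum F_j=\sum F_b'$ gives (3).

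Under Assumption 8, the equality $\sum F_j=\sum F_b'$ is a polynomial relation with integer coefficients that is affine in each list $(\phi_k',\phi_k)$. We replace these lists by $(\ell_{\cdot k}(y_k),y_k)$ one block at a time.

Suppose this has been done for the blocks $l<k$. Extracting the coefficients of monomials in $y_1,\dots,y_{k-1}$ gives a system of linear equations satisfied by the vector $(\phi_k',\phi_k,1)$. The coefficients of this system are integer polynomials in a set $Y$, consisting of the coefficients of the earlier forms and the factors of the later blocks. We have $Y\subset\bigcup_{l\neq k}C_l$ and $|Y|\le(n-1)n(n+1)\le N$.

Applying a fibre derivation of block $k$ to the coefficients of an equation gives another equation satisfied by the same vector. Close the $L$-span of the system under this operation. The vector has at most $2n+1$ entries, so the process stops after at most $2n+1\le N$ rounds. The reduced row echelon basis of the resulting space therefore has entries in the field $E$ of Lemma 10.

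These entries also lie in $C_k$. A fibre derivative of a basis row belongs to the space and vanishes in every pivot column, so it is zero.

Order the columns with $\phi_k'$ first. A pivot outside these columns would give a relation among $\phi_k$ and $1$ over $E$, which Lemma 10 forbids. So all pivots lie among the $\phi_k'$ columns. Hold the nonpivot entries of $\phi_k'$ at their actual values, replace $\phi_k$ by $y_k$, and solve for the pivot entries. The resulting forms have coefficients in $C_k$, solve the system identically in $y_k$, and return $\phi_k'$ at $y_k=\phi_k$. ∎

**Lemma 12 (Zeros locate the block).** Suppose Assumption 7 or 8 holds. Let $j$ be active, $S\subseteq S_j$, and $c_k\in\mathbb R$. If $\prod_{k\in S}(\phi_{jk}+c_k)$ vanishes on a whole fibre $\{x_b=u\}$, then $b\in S$ and $\phi_{jb}(u)+c_b=0$.

*Proof.* Under Assumption 7, the terms with $k\ne b$ are nonzero functions of separate free variables, and the claim follows.

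Under Assumption 8, take Taylor series along the fibre at one of its points $z$. They form an integral domain, so one term $\phi_{jk}+c_k$ has zero series. We must show that $k=b$.

Suppose $k\neq b$. First, the series of $x_k$ along the fibre is nonconstant. Otherwise the ideal of $\mathbb R[[z]]$ generated by $x_k-x_k(z)$ lies in the ideal generated by $x_b-u$. Both have $K$ generators with independent linear parts, so they coincide. Both families of fibre vector fields, and their brackets, then preserve this ideal. Their values at $z$ are all tangent to the fibre of $x_b$, contrary to pairwise separation.

Restrict to a suitable rational line in the fibre coordinates. We obtain a formal curve $\gamma(\lambda)=x_k(z)+\gamma_\nu\lambda^\nu+\cdots$ over $\Bbbk$, with $\gamma_\nu\ne0$, along which $\phi_{jk}$ is constant. For $1\le i\le m$, the coefficient of $\lambda^{\nu i}$ in $\phi_{jk}(\gamma(\lambda))$ is a $\Bbbk$-linear form in the derivatives of order at most $i$, and it involves order $i$ nontrivially. These $m>\delta$ independent forms all vanish, contrary to genericity. ∎

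### C. Separating overlapping edges

It remains to solve (3). We use a skew-symmetric matrix in which each product has rank at most two, following the rank count of Sivan [7]. Our matrix is built from the Hessian, so ungated edges drop out of it.

**Lemma 13 (Rigidity modulo additive terms).** Work over a field $\mathbb F$ of characteristic zero, with disjoint groups of indeterminates $y_1,\dots,y_n$. For $a=1,\dots,r$, let $P_a=\prod_{k\in S_a}y_{ak}$, where $|S_a|\ge2$ and the $y_{ak}$ are distinct members of $y_k$. Assume that no two-element set occurs twice among the $S_a$. For $b=1,\dots,s$, with $s\le r$, let $Q_b=\prod_k\ell_{bk}(y_k)$ be a product of affine forms.

If $\sum P_a-\sum Q_b$ has degree at most one, then $s=r$ and, after reordering,

$$Q_a=\prod_{k\in S_a}(y_{ak}+c_{ak}),\qquad c_{ak}\in\mathbb F,$$

with $c_{ak}=0$ whenever $|S_a|\ge3$.

*Proof.* Let $\tau$ be the diagonal matrix that multiplies the coordinates of group $k$ by $k$. Put $\Lambda(Q)=\tau\nabla^2Q-(\nabla^2Q)\tau$. For a nonzero product $Q$ of affine forms in distinct groups, and $\mathbf v=\nabla Q/Q$,

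$$\Lambda(Q)=Q\,\big[(\tau\mathbf v)\mathbf v^\top-\mathbf v(\tau\mathbf v)^\top\big].$$

Discard any zero $Q_b$. Over $\mathbb F(y)$, set $\mathbf u_a=\nabla P_a/P_a$ and $\mathbf v_b=\nabla Q_b/Q_b$. Let $\mathbf U$ have columns $\mathbf u_a,\tau\mathbf u_a$, and let $\mathbf V$ have columns $\mathbf v_b,\tau\mathbf v_b$. With $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, the hypothesis gives

$$\mathbf U\Big(\bigoplus_aP_aJ\Big)\mathbf U^\top=\mathbf V\Big(\bigoplus_bQ_bJ\Big)\mathbf V^\top .$$

The $\mathbf u_a$ have disjoint supports, each meeting at least two groups, so $\mathbf U$ has rank $2r$. The left side has the same rank. Hence $s=r$ and $\mathbf V=\mathbf UX$ for an invertible $X$, with $2\times2$ blocks $X_{ab}$. Cancelling $\mathbf U$ and inverting gives

$$\bigoplus_bQ_b^{-1}J=X^\top\Big(\bigoplus_aP_a^{-1}J\Big)X,\qquad\text{so}\qquad \frac1{Q_b}=\sum_a\frac{\det X_{ab}}{P_a}.\tag{4}$$

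Write $v_{b,ak}=(\partial\ell_{bk}/\partial y_{ak})/\ell_{bk}$ for the entry of $\mathbf v_b$ at $y_{ak}$. We claim that

$$\det X_{ab}/P_a=\prod_{k\in S_a}v_{b,ak}.\tag{5}$$

If $|S_a|=2$, this follows by taking determinants in the two rows of $\mathbf V=\mathbf UX$ that belong to $a$.

If $|S_a|\ge3$, then $\mathbf u_a,\tau\mathbf u_a,\tau^2\mathbf u_a$ are independent, by the Vandermonde determinant. On the coordinates of $a$, both $\mathbf v_b$ and $\tau\mathbf v_b$ lie in the span of the first two. So $\mathbf v_b=\lambda\mathbf u_a$ there, and $X_{ab}=\lambda I$. For every $k\in S_a$, the scalar $\lambda=y_{ak}v_{b,ak}$ depends only on group $k$, so it is constant. Either $\lambda=0$, or every $\ell_{bk}$ with $k\in S_a$ is proportional to $y_{ak}$ and $\lambda=1$. In both cases (5) holds.

Let $T_b$ be the set of $k$ for which $\ell_{bk}$ is nonconstant, and let $\kappa_{ab}=\prod_{k\in S_a}\partial\ell_{bk}/\partial y_{ak}\in\mathbb F$. Equations (4) and (5) read

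$$\prod_k\ell_{bk}^{-1}=\sum_{a:\,S_a\subseteq T_b}\kappa_{ab}\prod_{k\in S_a}\ell_{bk}^{-1}.$$

The $\ell_{bk}^{-1}$, $k\in T_b$, are algebraically independent over $\mathbb F$. So some $a=a(b)$ has $S_a=T_b$ and $\kappa_{ab}\ne0$. If $|T_b|\ge3$, the previous paragraph shows that $Q_b$ is a scalar multiple of $P_{a(b)}$. Otherwise $Q_b$ is a product of two affine forms in the groups $S_{a(b)}$.

Each monomial $P_a$ must occur in some $Q_b$. Since two-element sets do not repeat, this forces $a(b)=a$. Thus $b\mapsto a(b)$ is a bijection. Comparing terms of degree at least two shows that the top-degree part of $Q_b$ is exactly $P_{a(b)}$, which gives the stated form. ∎

**Proposition 14 (Matching of gated edges).** Suppose Assumption 7 or 8 holds. Let $R,R'$ be normalized and equivalent, with no mutual pair in $R$ and $|\Gamma'|\le|\Gamma|$. Then there are a bijection $\pi:\Gamma\to\Gamma'$ and real constants $c_{jk}$ such that $S_j\subseteq S'_{\pi(j)}$ and

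$$F'_{\pi(j)}=\prod_{k\in S_j}(\phi_{jk}+c_{jk})\quad\text{on }\mathcal Z.\tag{6}$$

Moreover, $c_{jk}=0$ unless $S_j=\{k,l\}$ with $l\notin\Gamma'$.

*Proof.* Ungated edges contribute terms of degree at most one to (3), so Lemma 13 applies to the gated edges. It gives $\pi$, the inclusions $S_j\subseteq S'_{\pi(j)}$, and scalars $c_{jk}$.

Let $S_j=\{k,l\}$, and compare coefficients of the linear monomial $y_{jl}$ in (3). They show that $-c_{jk}$ is the coefficient of $y_{jl}$ in the form of the ungated edge of $R'$ at $l$. It is zero if there is no such edge, and in particular if $l\in\Gamma'$. Under Assumption 7, substitution now completes the proof.

Under Assumption 8, this comparison gives $c_{jk}\in C_l$. Also $c_{jk}\in C_k$, because it is a ratio of coefficients of $\ell_{\pi(j)k}$. By (2), it is real. So (6) holds for Taylor series at each point, with $\pi$ and $c_{jk}$ possibly depending on the point.

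To remove this dependence, let $H_1,\dots,H_q$ list the constant $1$, the factors of $R$, and the products $F_j$, $j\in\Gamma$. Here $q\le1+n^2+n\le n^3$, so their Taylor series are independent at every point by Lemma 10. For $b\in\Gamma'$, there are thus unique numbers $e_i(z)$ with

$$\partial^\alpha F_b'(z)=\sum_ie_i(z)\,\partial^\alpha H_i(z)\qquad\text{for all }\alpha.$$

Locally, finitely many $\alpha$ determine the $e_i$ by Cramer's rule, so they are smooth. Differentiate the identity and subtract its instance at the next order. This gives $\sum_i(\partial_\nu e_i)\partial^\alpha H_i=0$ for all $\alpha$, so $\partial_\nu e_i=0$. As $\mathcal Z$ is connected, the formula obtained at one point holds everywhere. ∎

### D. The main theorem

**Theorem 15 (Population identifiability with overlapping edges).** Let $R$ be a normalized G-NAVAR representation with no mutual pair, and suppose Assumption 7 or 8 holds. Let $R'$ be any equivalent normalized representation with $|\Gamma'|\le|\Gamma|$. Then:

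1. $\Gamma'=\Gamma$, and for every $j\in\Gamma$ we have $F_j'=F_j$ and $M_j\subseteq M_j'$.
2. For every $j\in\Gamma$, there is an additive relation $(\rho_{jk})_k$ with $\phi'_{jk}=e^{\rho_{jk}}\phi_{jk}$ for all $k$, where absent gates are read as $1$. The differences $(f_k'-f_k)_{k\notin\Gamma}$ also form an additive relation.
3. If these relations are trivial, as they always are under Assumption 7, and $R'$ is minimal, then $R'=R$: the modulator sets, bases, and gates all coincide.

*Proof.* *Step 1.* Fix $j\in\Gamma$ and let $b=\pi(j)$ as in Proposition 14. A centered continuous function on the connected space $\mathcal Z$ has a zero. Since gates are positive, both $f_j$ and $f_b'$ have zeros. If $f_b'(u)=0$, then $F_b'$ vanishes on the fibre $\{x_b=u\}$. By (6) and Lemma 12, $b\in S_j$, and

$$f_b'(u)=0\ \Longrightarrow\ \phi_{jb}(u)+c_{jb}=0.\tag{7}$$

Suppose $b\ne j$. Then $\phi_{jb}>0$, so $c_{jb}\ne0$ and $S_j=\{j,b\}$. Since $b\in\Gamma'$, we have $c_{jj}=0$. Thus $F_b'=f_j\,(g_{jb}+c_{jb})$.

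On a fibre of $x_j$ where $f_j$ vanishes, $F_b'$ vanishes, and hence so does $f_b'(x_b)$. By (7), $g_{jb}+c_{jb}$ vanishes on that fibre. This contradicts Lemma 12 with $S=\{b\}$.

So $\pi(j)=j$ and $M_j\subseteq M_j'$. If $|S_j|\ge3$, then (6) already gives $F_j'=F_j$. If $M_j=\{k\}$, then $c_{jk}=0$ because $j\in\Gamma'$. Hence $F_j'=F_j+c_{jj}g_{jk}$, and taking expectations gives $c_{jj}=0$. This proves part 1.

*Step 2.* For $k\ne j$, put $\rho_{jk}=\log(g'_{jk}/g_{jk})$, and let $\varrho=-\sum_{k\ne j}\rho_{jk}(x_k)$. By Step 1, $f_j'=e^{\varrho}f_j$ on $\mathcal Z$. It suffices to show that $\varrho$ is a function $\rho_{jj}$ of $x_j$.

Under Assumption 7, fixing $x_j$ with $f_j(x_j)\ne0$ shows that $\varrho$ is constant. Under Assumption 8, $f_j$ vanishes on no open set, by Lemma 10. Along any two local sections of the submersion $x_j$ over the same open set, the values of $\varrho$ agree wherever $f_j\neq0$, and hence everywhere. So $\varrho$ is a smooth function of $x_j$.

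Subtracting the gated edges from $\sum F_j=\sum F_j'$ gives the assertion about the other edges. This proves part 2.

*Step 3.* Suppose the relations are trivial. Gate normalization gives $\rho_{jk}=0$ for $k\ne j$, and then $\rho_{jj}=0$. Any extra gate of $R'$ equals $1$, which minimality excludes. For $k\notin\Gamma$, the difference $f_k'-f_k$ is a centered constant, hence zero. ∎

*Practical reading.* No candidate modulator sets need be fixed in advance. If every source of $R$ is gated, the bound on $|\Gamma'|$ is automatic. Even under concurvity, the true modulator sets are the unique smallest ones, so a competitor that also has no more gates must report exactly those sets.

**Corollary 16 (Support of dimension $K+1$).** For all $n\ge2$ and $K\ge1$, there is a pairwise separated support with $\mathcal Z=\mathbb R^{K+1}$ on which every additive relation is trivial. On it, every generic normalized $R$ with no mutual pair is the only smooth normalized minimal representation of $h$ with at most $|\Gamma|$ gated edges.

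*Proof.* Choose $nK$ distinct nodes $t_{k\nu}$. Let $\gamma_k:\mathbb R\to\mathbb R^K$ be polynomial curves whose derivatives $\dot\gamma_k^\nu$ are the Lagrange basis polynomials for these nodes. Set $x_k(s,t)=s+\gamma_k(t)$ for $s\in\mathbb R^K$, $t\in\mathbb R$.

The fibre fields are $D_k=\partial_t-\dot\gamma_k\cdot\partial_s$. The field $D_k-D_j$ and its iterated brackets with $D_j$ are $(\gamma_j-\gamma_k)^{(i)}\cdot\partial_s$, $i\ge1$. The components of $\dot\gamma_j-\dot\gamma_k$ are linearly independent polynomials, so these fields span all $s$-directions at every point. Together with $D_j$, they give pairwise separation.

If $\sum_k\rho_k(s+\gamma_k(t))=0$, differentiating in $t$ at $t_{k\nu}$ gives $\partial_\nu\rho_k\equiv0$. Theorem 15 now applies. ∎

Pairwise separation is impossible in dimension $K$. There each block locally determines every other, which is the situation of Proposition 6.

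**Corollary 17 (Rank-deficient Gaussian inputs).** Let $x$ be Gaussian, and suppose every pair $(x_j,x_k)$, $j\ne k$, has nonsingular covariance. Consider representations whose bases and log-gates are smooth and bounded. In this class, every generic normalized $R$ with no mutual pair is the only normalized minimal representation of $h$ with at most $|\Gamma|$ gated edges. In particular, this holds for almost every tanh model of Proposition 9 with no mutual pair.

*Proof.* Write $x$ as an affine function of a standard Gaussian $z\in\mathbb R^d$. Every pair $(x_j,x_k)$ maps onto $\mathbb R^{2K}$, so pairwise separation holds.

Fix $j$. For each $l\ne j$, there is a constant vector field that leaves $x_l$ fixed and moves $x_j$ in any prescribed direction. Applying these $n-1$ commuting fields to an additive relation shows that all derivatives of $\rho_j$ of order $n-1$ vanish. So $\rho_j$ is a polynomial. The relations in part 2 of Theorem 15 are bounded, hence trivial. ∎

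## VI. A Pairwise Pre-Fit Check

For Gaussian inputs, the support hypothesis of Corollary 17 can be checked before fitting. Each block must have nonsingular covariance, and the largest canonical correlation between any two blocks must be below one.

This check can disagree sharply with the effective-rank screen of [1]. Suppose the input series are $\lambda_k\cdot\zeta_t$, where $\zeta_t$ is a nondegenerate stationary Gaussian process in $\mathbb R^2$ and the loadings $\lambda_k$ are pairwise linearly independent. Every pair passes the check. Yet the joint covariance has rank $2K$, so its effective rank is at most $2K$ out of a possible $nK$.

A low effective rank therefore does not establish population non-identifiability. It may still indicate that estimation is poorly conditioned.

## VII. Related Work

The closest result is the main theorem of [1]. Its direct-sum assumption forces disjoint candidate sets, so each block carries at most one factor and mutual pairs cannot occur. On a joint product support, the independence in Assumption 7 then says only that factors are nonconstant, and Theorem 15 recovers that result. The shared-modulator argument of [1] uses hierarchically orthogonal decompositions [8], [9] and a faithfulness assumption. We use neither. Its low-dimensional counterexample has two proportional blocks, which pairwise separation excludes.

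On product supports, the problem is one of tensor decomposition [10]. When all edges are gated, uniqueness of the unlabeled products there can also be derived from the splitting theorem of Lovitz and Petrov [11]. Their uniqueness criterion fails once two edges are ungated, and it does not address a function observed only on a submanifold. Lemma 13 handles the first issue by adapting the rank count of [7], and Lemma 11 handles the second.

Recent work on dependent inputs addresses different questions. Kuskova, Zaytsev, and Coppedge [12] study interaction order for three Gaussian inputs with one correlated pair. Liu and Hiabu [13] exhibit non-identifiability of separable models on non-rectangular supports. Šola, Shen, and Bühlmann [14] identify ridge interactions from data on coordinate axes, using full conditional distributions and noise that enters inside the nonlinearity. Our result uses only the conditional mean.

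Several tools in Section V are classical. The elimination in Lemma 10 is Abel's method for functional equations [4], carried out in Johnson's module of differentials [5]. The echelon argument in Lemma 11 is the usual proof of linear disjointness of constants [15]. Proposition 9 is a parametric transversality argument. The polynomial form of the relations in Corollary 17 is familiar from ridge functions [16].

## VIII. Discussion: Scope of the Guarantee

The results concern the population and give no estimation rate. The order $m=O(Kn^6+d)$, and hence the network width in Proposition 9, is sufficient but is not claimed to be sharp. Centering a gated edge is a real constraint on its base, here as in [1], and the proof uses it to distinguish sources from modulators.

On collapsed supports we require smooth factors, so ReLU networks are covered only under Assumption 7. Both of our assumptions concern the joint support, whereas [1] combines a direct sum with conditions on each edge's marginal support. Some models with disjoint edges and irregular joint laws are therefore covered there and not here.

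## IX. Conclusion

G-NAVAR identifiability requires neither disjoint edges nor full-dimensional support. For a nondegenerate model without mutual pairs, the conditional mean determines every gated edge product and its smallest modulator set, among representations with no more gated edges. For generic smooth factors, this needs only a condition on pairs of lag blocks. Bases and gates are determined up to additive relations among the inputs, and completely when those relations are trivial.
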